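# DRES: Damped Regularized Stochastic BFGS Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** DRES, a damped variant of the regularized stochastic BFGS method RES of Mokhtari and Ribeiro, is introduced for minimizing expectations of smooth, $m$-strongly convex functions of $n$ variables. RES is shown to need a number of gradients proportional to the condition number $\kappa$, even for $n=1$. DRES reaches mean squared distance $\varepsilon$ to the minimizer with $O(\sigma^2/(m^2\varepsilon)+\min\{\kappa,n^2\log^4(2\kappa)\}\log(2R^2/\varepsilon))$ sample gradients, where $\sigma^2$ bounds the gradient variance at the minimizer and $R$ bounds the initial distance. The first term is optimal and contains no dimension, condition number, or logarithmic factor. The second is polylogarithmic in $\kappa$. Neither bounded gradients nor second derivatives are assumed. Almost sure convergence and a minimax optimal rate for the objective value follow. The analysis shows that a damped BFGS update localizes the minimizer as the ellipsoid method does, even when each secant pair comes from a single random function.

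## I. Introduction

Many problems in learning and resource allocation ask for the minimizer of a function that is observed only through random samples. Given a variable $w\in\mathbb R^n$, a random element $\theta$, and sample functions $f(w,\theta)$, the goal is to find
$$w^*:=\operatorname*{argmin}_w F(w),\qquad F(w):=\mathbb E_\theta[f(w,\theta)].\tag{1}$$
The sample functions considered here are $m$-strongly convex with $M$-Lipschitz gradients, and $\kappa:=M/m$. We write $\sigma^2$ for a bound on $\mathbb E\|\nabla f(w^*,\theta)\|^2$ and $R$ for a bound on the initial distance to $w^*$. The cost of a method is the number of sample gradients it evaluates. As is usual for stochastic quasi-Newton methods, a sample may be queried at several points, and every query is counted.

Stochastic versions of the Broyden-Fletcher-Goldfarb-Shanno (BFGS) method are meant to overcome the slowness of stochastic gradient descent (SGD) when $\kappa$ is large. Building on online BFGS [2], Mokhtari and Ribeiro [1] proposed RES. Assuming a uniform bound on the second moment of the stochastic gradients, they showed that $\liminf_t\|w_t-w^*\|=0$ almost surely and that $\mathbb EF(w_t)-F(w^*)=O(1/t)$. Related guarantees exist for limited memory and damped variants [3]–[5]. These analyses use the curvature estimate only through bounds on its eigenvalues, so they show no gain over SGD. For deterministic quasi-Newton methods, the global rates known to us depend polynomially on $\kappa$ or require regularity of the Hessian [6], [7].

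Better guarantees for (1) come from other methods. Let $N_*:=1+\sigma^2/(m^2\varepsilon)$ be the order of the number of samples needed for $\mathbb E\|w-w^*\|^2\le\varepsilon$. Up to logarithms, SGD uses $N_*+\kappa$ gradients [8]. Variance reduction sharpens $N_*$ to an instance dependent quantity, after a transient that is still polynomial in $\kappa$ [9], [10]. Stochastic proximal point methods do not depend on $\kappa$, but they solve an optimization problem for every sample [11], [12]. One can also store $N_*$ samples and minimize their average with an accelerated finite sum method [13] or a cutting plane method [14].

In this paper we show that a damped form of RES needs only
$$O\Big(\frac{\sigma^2}{m^2\varepsilon}+Q\log\frac{2R^2}{\varepsilon}\Big),\qquad Q:=\min\{\kappa,\ n^2\log^4(2\kappa)\},\tag{2}$$
gradients. The table compares the bounds with logarithmic factors omitted.

| Method | Gradients for $\mathbb E\Vert w-w^*\Vert^2\le\varepsilon$ |
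|---|---|
| RES, any parameters | $\Omega(N_*+\kappa)$ (Proposition 1, Theorem 3) |
| SGD [8] | $N_*+\kappa$ |
| Sample average, accelerated [13] | $N_*+\sqrt{N_*\kappa}$ |
| Sample average, cutting planes [14] | $nN_*$ |
| DRES (Theorem 1) | $N_*+\min\{\kappa,n^2\}$ |

In the range $n^2\ll N_*\ll\kappa$, DRES is optimal and none of the earlier bounds is. For example, if $N_*=n^2$ and $\kappa=n^4$, the best earlier entry is $n^3$ and the new one is $n^2$. When $N_*<n^2$ the sample average bounds can be smaller. To our knowledge, (2) is the first bound for any gradient method that combines the optimal noise term with a polylogarithmic dependence on $\kappa$.

If the gradient variance is at most $\sigma^2$ everywhere, accelerated SGD reaches objective error $\varepsilon$ with $\tilde O(\sqrt\kappa)+O(\sigma^2/(m\varepsilon))$ gradients [15]. We replace $\sqrt\kappa$ by $n^2$. In the related Lipschitz convex setting, stochastic cutting plane methods lose a factor $n$ in the noise term unless the noise is evenly bounded in all directions [16], [17]. Whether this loss can be avoided with an additive term $\tilde O(n)$ is an open problem in [16]. We do not settle it, since our additive term is $n^2$ and we query convex samples repeatedly.

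We first show why RES has to be modified (Section II), and then define the damped update (Section II-A) and DRES (Section II-B). Next we prove (2) and almost sure convergence (Section III), followed by rates for the objective value (Section III-A). Matching lower bounds complete the analysis (Section IV). DRES takes $m$, $M$, $\sigma$, and $R$ as inputs. The universal constants in the proofs are very large, and no claim is made about practical performance.

## II. Algorithm definition

Logarithms are in base 2, and $\|z\|_A^2:=z^TAz$. SGD, online BFGS, and RES all have the form
$$w_{t+1}=w_t-H_t\,\frac1L\sum_{l=1}^L\nabla f(w_t,\theta_{tl}),\tag{3}$$
where the matrix $H_t$ includes the step size and is fixed before the $t$-th batch is drawn. In the notation of [1], RES uses $H_t=\epsilon_t(\hat B_t^{-1}+\Gamma I)$. No rule for choosing $H_t$ avoids a linear dependence on $\kappa$.

**Proposition 1.** *Let $\kappa\ge2$, $n=1$, and $f(w,\theta)=\theta w^2/2$, where $\theta=M$ with probability $1/(\kappa+1)$ and $\theta=m$ otherwise. Then $w^*=0$, one may take $\sigma=0$, and every method of the form (3) satisfies $\mathbb Ew_t^2\ge w_0^2\,e^{-16Lt/\kappa}$.*

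*Proof.* The batch mean $\bar\theta$ has $(\mathbb E\bar\theta)^2/\operatorname{Var}\bar\theta=4\kappa L/(\kappa-1)^2\le16L/\kappa$. Minimizing over the real number $H$ gives
$$\mathbb E(1-H\bar\theta)^2\ge\frac{\operatorname{Var}\bar\theta}{\mathbb E\bar\theta^2}\ge\frac1{1+16L/\kappa}\ge e^{-16L/\kappa}.$$
Apply this to $w_{t+1}=(1-H_t\bar\theta_t)w_t$ conditionally on the past. ∎

### A. Damped regularized BFGS

As in RES, we keep the curvature matrix away from singularity by adding a multiple of the identity. The matrix used for descent is $A=I+B$, and only $B\succ0$ is updated. Let $v\ne0$ be a variable variation of length $\rho=\|v\|_A$, and let $r$ be the corresponding gradient variation of one sample function. Given a gradient norm $\gamma>0$ and a damping constant $\mu>0$, define
$$b:=\frac{\mu}{\gamma+\|r\|_{A^{-1}}},\qquad y:=Bv+\frac{b\,v^TBv}{\rho}\,r.\tag{4}$$
The new matrix is the BFGS update for the pair $(v,y)$,
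$$B':=B+\frac{yy^T}{v^Ty}-\frac{Bvv^TB}{v^TBv}.\tag{5}$$
Combining $r$ with $Bv$ goes back to Powell [18] and is used for stochastic problems in [5]. The weight in (4) is chosen so that the growth of $z^TBz$ has a bound linear in $|r^Tz|$.

**Proposition 2.** *Suppose that $v^Tr>0$, $\|r\|^2\le Mv^Tr$, and $\mu\le1/12$. Then $B'\succ0$,*
$$\det B'=\Big(1+\frac{b\,v^Tr}{\rho}\Big)\det B,\qquad \operatorname{tr}B'\le\operatorname{tr}B+\frac{\mu M\rho}{\gamma},\tag{6}$$
*and, for all $z\in\mathbb R^n$ and $A':=I+B'$,*
$$\|z\|_{A'}^2\le\|z\|_A^2+3b\,|r^Tz|\,\|z\|_A,\tag{7}$$
$$\tfrac78\|z\|_{A^{-1}}\le\|z\|_{A'^{-1}}\le2\|z\|_{A^{-1}}.\tag{8}$$

*Proof.* See Appendix A. ∎

### B. DRES: Damped regularized stochastic BFGS

DRES runs in epochs. An epoch receives a point $\omega$, a radius $D$, and a number of samples $T$, and it sets
$$\eta:=\frac{2^{14}}{mT},\qquad\rho:=\frac D{\sqrt T},\qquad\mu:=\frac1{180\sqrt T}.\tag{9}$$
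Every sample receives the same total step size $\eta$. If spending it at once would produce a long step, it is spent in steps of length $\rho$, each followed by a curvature update.

**Algorithm 1 (one epoch).** Set $w_0=\omega$ and $\hat B_0=I$. For $t=0,\dots,T-1$:

1. Draw a fresh sample $\theta_t$. Set $x_0=w_t$, $B_0=\hat B_t$, and $\tau_0=0$.
2. For $j=0,1,\dots$, write $g_j=\nabla f(x_j,\theta_t)$, $A_j=I+B_j$, and $\gamma_j=\|g_j\|_{A_j^{-1}}$.
   - If $(\eta-\tau_j)\gamma_j>2\rho$, step $j$ is *full* and $s_j=\rho/\gamma_j$. Otherwise it is *closing* and $s_j=\eta-\tau_j$.
   - Set $v_j=-s_jA_j^{-1}g_j$, $x_{j+1}=x_j+v_j$, and $\tau_{j+1}=\tau_j+s_j$.
   - After a full step, set $r_j=g_{j+1}-g_j$ and obtain $B_{j+1}$ by applying (4)–(5) to $(B_j,v_j,r_j,\gamma_j)$. After the closing step, set $k=j$ and go to Step 3.
3. Let $\ell$ be the first index in $\{0,\dots,k\}$ maximizing $\|x_{\ell+1}-x_0\|$. With $\lambda=\eta/(3(\eta+\tau_{\ell+1}))\in[1/6,1/3]$, set
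$$\begin{aligned}\hat B_{t+1}&=(1-2\lambda)B_0+\lambda B_\ell+\lambda B_k,\\ w_{t+1}&=(I+\hat B_{t+1})^{-1}\big[(1-2\lambda)A_0x_0+\lambda A_\ell x_{\ell+1}+\lambda A_kx_{k+1}\big].\end{aligned}\tag{10}$$

Return $\frac1T\sum_{t<T}w_t$. If the epoch would exceed $650T$ gradient evaluations, abort it and return $\omega$.

A sample costs $k+1$ gradients. When $k=0$, the iteration reduces to $w_{t+1}=w_t-(\eta/3)(I+\hat B_t)^{-1}\nabla f(w_t,\theta_t)$. The update (5) has rank at most two, and $\hat B_{t+1}-\hat B_t$ has rank at most $2k$. All inverses can therefore be maintained with $O(n^2)$ memory and $O(n^2)$ amortized operations per gradient.

**Remark 1.** The path $x_0,x_1,\dots$ depends on $\theta_t$, so continuing from its endpoint would introduce a bias proportional to its largest displacement. The average in (10) gains a multiple of the squared displacement, which absorbs this bias. The choice of $\lambda$ makes the total step size of the average equal to $\eta/3$ for every sample. Following the gradient flow of one sample for a fixed time is an idea from [19], and averages of quadratic models are used for another purpose in [20].

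The full method halves the radius from stage to stage, as in [15], and uses the majority selection rule of [14], [21]. Let $C_0:=2^{92}$.

**Algorithm 2 (DRES).** The inputs are a point $\omega_1$ and an accuracy $\varepsilon\in(0,R^2]$. Put $D_i=2^{1-i}R$, and let $J$ be the least positive integer with $181D_J^2\le\varepsilon$. For $i=1,\dots,J$:

1. Run five independent epochs from $\omega_i$, with radius $D_i$ and $T_i=\lceil C_0Q+2^{31+i-J}\sigma^2/(m^2D_J^2)\rceil$ samples.
2. Around each output take the smallest closed ball containing three of the five outputs. Select an output whose ball has least radius.
3. Let $\omega_{i+1}$ be the Euclidean projection of that output onto $\{w:\|w-\omega_i\|\le D_i\}$.

Return $\omega_{J+1}$.

## III. Convergence

As in [1], samples are independent and $\nabla F(w)=\mathbb E[\nabla f(w,\theta)]$. The analysis rests on three assumptions.

**Assumption 1.** Every $f(\cdot,\theta)$ is $m$-strongly convex and has an $M$-Lipschitz gradient.

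**Assumption 2.** $\mathbb E\|\nabla f(w^*,\theta)\|^2\le\sigma^2$.

**Assumption 3.** $\|\omega_1-w^*\|\le R$.

Assumption 1 follows from the Hessian bounds of [1] when a batch is regarded as one sample. It also covers support vector machines with the squared hinge loss and bounded features, which are not twice differentiable. Assumption 2 requires only at $w^*$ a bound that [1] requires at every $w$. The global version is in fact incompatible with strong convexity on $\mathbb R^n$ [22].

By [23, Theorem 2.1.5], Assumption 1 implies that $r=\nabla f(x+v,\theta)-\nabla f(x,\theta)$ satisfies
$$\|r\|^2\le Mv^Tr,\qquad\|r\|^2\le2M\big[f(x+v,\theta)-f(x,\theta)-\nabla f(x,\theta)^Tv\big].\tag{11}$$
Also $v^Tr\ge m\|v\|^2$, so Proposition 2 applies to every full step.

A full step has $\|v_j\|_{A_j}=\rho$ and $g_j^Tv_j=-\gamma_j\rho$. A closing step has $\|v_j\|_{A_j}\le2\rho$. For a full step define
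$$c_j:=\frac{r_j^Tv_j}{\gamma_j\rho},\qquad u_j:=\frac{\|r_j\|_{A_j^{-1}}}{\gamma_j}.$$
We call the step *flat* if $c_j\le1/8$, *curved* if $c_j>1/8$ and $u_j\le2^{23}$, and *steep* otherwise. Flat steps move toward $w^*$. Curved steps increase $\det B$. Steep steps increase the gradient norm, and they will be charged to the other two kinds.

Lemmas 1 and 2 concern an epoch without the abort rule. Set $\Lambda:=\log(8\kappa\sqrt T)$. The first lemma uses the classical comparison of trace and determinant [24]. The analogy between this comparison and the volume argument of the ellipsoid method is discussed in [25].

**Lemma 1.** *Let Assumption 1 hold and $T\ge C_0Q$. For every realization of the samples, the number $P$ of curved steps in the epoch satisfies $6\Lambda(P+1)\le T$.*

*Proof.* Suppose first that $T\ge2^{17}\kappa$. Since $\|v_j\|\le\rho$, every full step has $c_j=s_jr_j^Tv_j/\rho^2\le\eta M\le1/8$. Hence $P=0$, and $6\Lambda\le9\log T\le T$.

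Suppose now that $T<2^{17}\kappa$. Then $Q=n^2\log^4(2\kappa)$ and $\Lambda\le12\log(2\kappa)$. By (6), a full step adds at most $\mu Ms_j$ to the trace, and (10) is a convex combination. Every matrix $B$ in the epoch therefore has $\operatorname{tr}B\le n+\mu M\eta T\le n+\kappa$. The arithmetic-geometric mean inequality gives $\log\det B\le n\log(2\kappa)$.

By (6), a full step multiplies the determinant by $1+\mu c_j/(1+u_j)>1$. A curved step thus adds at least $2^{-27}\mu$ to $\log\det B$. By concavity of $\log\det$, the average (10) retains at least a fraction $\lambda\ge1/6$ of the increase obtained during a sample. It follows that $2^{-27}\mu P/6\le n\log(2\kappa)$, whence $P+1\le2^{39}\sqrt T\,n\log(2\kappa)$. Therefore $6\Lambda(P+1)\le2^{46}\sqrt{TQ}\le T$. ∎

We measure progress in the metric that the algorithm builds. Define
$$V_t:=\|w_t-w^*\|^2_{I+\hat B_t},\qquad\xi_t:=\nabla f(w^*,\theta_t).$$
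Let $k_t$ and $p_t$ be the numbers of full and curved steps taken on sample $t$. The next inequality holds for each realization.

**Lemma 2.** *Let Assumption 1 hold and $T\ge C_0Q$. If $V_t\le9D^2$ and $\eta\|\xi_t\|\le D$, then the inner loop for sample $t$ ends and*
$$V_{t+1}\le V_t-\frac{\eta m}{48}\|w_t-w^*\|^2-\frac{2\eta}3\xi_t^T(w_t-w^*)+3\eta^2\|\xi_t\|^2+\rho^2\Big(4-\frac{k_t}{72}+\Lambda p_t\Big).\tag{12}$$

*Proof.* Drop the index $t$ from $\xi_t$, $k_t$, and $p_t$. Put
$$e_j:=x_j-w^*,\qquad a_j:=(g_j-\xi)^Te_j,\qquad W_0:=V_t,\qquad W_{j+1}:=\|e_{j+1}\|_{A_j}^2.$$
We have $a_j\ge m\|e_j\|^2$, $\|e_j\|^2\le W_j$, and $\eta m\le1$. Call $i$ *admissible* if step $i$ is executed and $W_0,\dots,W_i\le25D^2$. The index $0$ is admissible.

*Part 1: distance along the inner loop.* Expanding the square gives
$$W_{j+1}=\|e_j\|_{A_j}^2-2s_ja_j-2s_j\xi^Te_j+\|v_j\|_{A_j}^2.\tag{13}$$
Let $i$ be admissible and $j<i$, so that step $j$ is full. Then
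$$r_j^Te_{j+1}=a_{j+1}-(g_j-\xi)^T(e_j+v_j)=a_{j+1}-a_j+\gamma_j\rho+\xi^Tv_j.$$
Apply (7) to $z=e_{j+1}$, using $\|e_{j+1}\|_{A_j}\le5D$ and $15\mu D=\rho/12$. This yields
$$\|e_{j+1}\|^2_{A_{j+1}}\le W_{j+1}+\frac{s_j}{12(1+u_j)}\big(a_j+a_{j+1}+\gamma_j\rho+\rho\|\xi\|\big).$$
We claim that $s_j/(1+u_j)\le2s_{j+1}$. If step $j+1$ is full, this holds because (8) gives $\gamma_{j+1}\le2(1+u_j)\gamma_j$. If it is closing, then $s_{j+1}=\eta-\tau_j-s_j>s_j$. Consequently,
$$\|e_{j+1}\|^2_{A_{j+1}}\le W_{j+1}+\frac{s_ja_j}{12}+\frac{s_{j+1}a_{j+1}}6+\frac{\rho^2}{12}+\frac{s_j\rho\|\xi\|}{12}.\tag{14}$$

The function $\varphi(x):=f(x,\theta_t)-f(w^*,\theta_t)-\xi^T(x-w^*)$ is convex and nonnegative, and it vanishes at $w^*$. Hence
$$a_j\ge\varphi(x_j)\ge\varphi(x_j)-\varphi(x_{j+1})\ge-(g_{j+1}-\xi)^Tv_j=(1-c_j)\gamma_j\rho+\xi^Tv_j.$$
In particular, a flat step satisfies
$$s_ja_j\ge\tfrac78\rho^2-s_j\rho\|\xi\|.\tag{15}$$

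Sum (13) over $j\le i$ and (14) over $j<i$. Since $\sum_{j\le i}s_j\le\eta$,
$$W_{i+1}\le W_0-\frac74\sum_{j\le i}s_ja_j-2\sum_{j\le i}s_j\xi^Te_j+\frac{\eta\rho\|\xi\|}{12}+\rho^2\Big(4+\frac{13}{12}i\Big).$$
Let $h_i$ be the number of steps $j<i$ that are not flat. Split $7/4=1/4+3/2$, and apply (15) to the second portion on the $i-h_i$ flat steps. We obtain
$$W_{i+1}\le W_0-\frac14\sum_{j\le i}s_ja_j-2\sum_{j\le i}s_j\xi^Te_j+2\eta\rho\|\xi\|+\rho^2\Big(4-\frac{11}{48}i+\frac{21}{16}h_i\Big).\tag{16}$$

*Part 2: counting steep steps.* Let $z_j:=(\eta-\tau_j)\gamma_j/\rho$ and $\psi_j:=\log(z_j+2)$. Step $j$ is full exactly when $z_j>2$, and then $z_{j+1}=(z_j-1)\gamma_{j+1}/\gamma_j$. If $i$ is admissible and $j\le i$, then $\gamma_j\le\|g_j\|\le\|\xi\|+5MD$. Thus $z_j\le6\kappa\sqrt T$ and $1\le\psi_j\le\Lambda$. For $j<i$ there are three cases.

- A flat step has $\|g_{j+1}\|_{A_j^{-1}}\ge-g_{j+1}^Tv_j/\rho\ge\frac78\gamma_j$. By (8), $\gamma_{j+1}\ge\gamma_j/2$, so $\psi_{j+1}\ge\psi_j-1$.
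- A steep step has $\gamma_{j+1}\ge\frac78(u_j-1)\gamma_j\ge2^{22}\gamma_j$. Since $z_j-1\ge(z_j+2)/4$, we get $\psi_{j+1}\ge\psi_j+20$.
- A curved step has $\psi_{j+1}\ge\psi_j-(\Lambda-1)$.

The number of steep steps before $i$ is therefore at most $(i+(\Lambda-1)p+\psi_i-\psi_0)/20$. Adding the curved steps gives
$$h_i\le\frac i{20}+\Lambda p+\frac{\psi_i-\psi_0}{20}.\tag{17}$$

*Part 3: termination.* For admissible $i$, (17) gives $h_i\le i/20+\Lambda(P+1)$. By Lemma 1, the last parenthesis in (16) is at most $6\Lambda(P+1)-i/8\le T-i/8$. Using $\|e_j\|\le5D$, $\eta\|\xi\|\le D$, and $\rho\le D$, we find
$$0\le W_{i+1}\le(9+10+2+1)D^2-i\rho^2/8.$$
By induction every executed step is admissible, and the loop ends. Moreover $\psi_k\le\psi_0$, because either $k=0$ or $z_k\le2<z_0$. Hence (17) gives
$$h_\ell\le h_k\le k/20+\Lambda p.\tag{18}$$

*Part 4: the average.* Let $d:=\|x_{\ell+1}-x_0\|$ and
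$$G(x):=(1-2\lambda)\|x-x_0\|_{A_0}^2+\lambda\|x-x_{\ell+1}\|_{A_\ell}^2+\lambda\|x-x_{k+1}\|_{A_k}^2.$$
By (10), this quadratic is minimized at $w_{t+1}$ and $G(w^*)=V_{t+1}+G(w_{t+1})$. For all $x$ we have $G(x)\ge\frac13\|x-x_0\|^2+\frac16\|x-x_{\ell+1}\|^2\ge d^2/9$. Thus
$$V_{t+1}\le(1-2\lambda)W_0+\lambda W_{\ell+1}+\lambda W_{k+1}-d^2/9.\tag{19}$$
Insert (16) with $i=\ell$ and $i=k$, and bound the resulting terms in turn.

Since $\lambda\ge1/6$, $\sum_{j\le k}s_j=\eta$, and $\|e_j\|^2\ge\|e_0\|^2/2-d^2$, the terms containing $a_j$ total at most
$$-\frac{\eta m}{48}\|e_0\|^2+\frac{d^2}{24}.$$
Since $\lambda(\tau_{\ell+1}+\eta)=\eta/3$ and $\|e_j-e_0\|\le d$, the terms containing $\xi^Te_j$ total at most
$$-\frac{2\eta}3\xi^Te_0+\frac{2\eta}3\|\xi\|d\le-\frac{2\eta}3\xi^Te_0+2\eta^2\|\xi\|^2+\frac{d^2}{18}.$$
Next, $4\lambda\eta\rho\|\xi\|\le\eta^2\|\xi\|^2+\rho^2$. By (18), the remaining terms total at most
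$$\lambda\rho^2\Big(8-\frac{11}{48}k+\frac{21}8h_k\Big)\le\lambda\rho^2\Big(8-\frac k{12}+3\Lambda p\Big)\le\rho^2\Big(3-\frac k{72}+\Lambda p\Big).$$
Because $1/24+1/18<1/9$, the terms in $d^2$ are absorbed by the last term of (19). This proves (12). ∎

The term of (12) that is linear in $\xi_t$ involves only $w_t$, which is fixed before $\theta_t$ is drawn. It is a martingale difference, and this gives a guarantee for a whole epoch.

**Lemma 3.** *Let Assumptions 1 and 2 hold, $T\ge C_0Q$, and $\|\omega-w^*\|\le D$. With probability at least $1-2^{31}\sigma^2/(m^2TD^2)$, Algorithm 1 returns a point within $D/6$ of $w^*$.*

*Proof.* Consider the epoch without the abort rule. Let $Z_t:=(2\eta/3)\xi_t^T(w_t-w^*)$ if $w_t$ is defined and $V_t\le9D^2$, and let $Z_t:=0$ otherwise. Since $\mathbb E\xi_t=0$, the $Z_t$ are martingale differences with $\mathbb EZ_t^2\le4\eta^2\sigma^2D^2$. By the inequalities of Kolmogorov and Markov, the event
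$$\max_{t\le T}\Big|\sum_{i<t}Z_i\Big|\le D^2\quad\text{and}\quad3\eta^2\sum_{t<T}\|\xi_t\|^2\le D^2$$
fails with probability at most $7\eta^2T\sigma^2/D^2\le2^{31}\sigma^2/(m^2TD^2)$.

On this event $\eta\|\xi_t\|\le D$ for all $t$. We also have $V_0\le2D^2$, $T\rho^2=D^2$, and $\Lambda P\rho^2\le D^2$. Induction with Lemma 2 shows that, for every $t\le T$,
$$V_t+\frac{\eta m}{48}\sum_{i<t}\|w_i-w^*\|^2+\frac{\rho^2}{72}\sum_{i<t}k_i\le(2+1+1+4+1)D^2=9D^2.$$
The epoch thus uses $\sum_{t<T}(k_t+1)\le649T$ gradients, so the abort rule is not triggered. By convexity, the squared distance from its output to $w^*$ is at most $432D^2/(\eta mT)=432D^2/2^{14}\le D^2/36$. ∎

**Theorem 1.** *There is a universal constant $C_1\ge1$ with the following property. Under Assumptions 1–3, for every $\varepsilon\in(0,R^2]$, the output of DRES satisfies $\mathbb E\|\omega_{J+1}-w^*\|^2\le\varepsilon$, and in every realization the number of gradient evaluations is at most*
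$$C_1\Big(\frac{\sigma^2}{m^2\varepsilon}+Q\log\frac{2R^2}\varepsilon\Big).\tag{20}$$
*Consequently, with at most $N$ gradients one obtains a point $\hat w_N$ such that*
$$\mathbb E\|\hat w_N-w^*\|^2\le\varepsilon_N:=2R^2\,2^{-N/(2C_1Q)}+\frac{2C_1\sigma^2}{m^2N}.\tag{21}$$
*Along the budgets $N=1,2,4,\dots$, the points $\hat w_N$ converge to $w^*$ almost surely.*

*Proof.* Let $E_i$ be the event $\|\omega_i-w^*\|\le D_i$. By Assumption 3, $E_1$ always holds. Given the past and $E_i$, Lemma 3 shows that each epoch of stage $i$ ends farther than $D_i/6$ from $w^*$ with probability at most $2^{J-i}D_J^2/D_i^2=2^{i-J}$. The probability that at least three of the five do so is at most $10\cdot8^{i-J}$.

Otherwise three outputs lie within $D_i/6$ of $w^*$. The selected ball then has radius at most $D_i/3$ and contains one of them, so its center is within $D_i/2=D_{i+1}$ of $w^*$. On $E_i$ the projection cannot increase this distance. Hence $\Pr(E_i\setminus E_{i+1})\le10\cdot8^{i-J}$.

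The projections ensure that $\|\omega_{i+1}-\omega_i\|\le D_i$ in all cases, so $\|\omega_{J+1}-w^*\|\le3D_i$ on $E_i$. If $E_{J+1}$ fails, then $E_i\setminus E_{i+1}$ occurs for some $i\le J$. Therefore
$$\mathbb E\|\omega_{J+1}-w^*\|^2\le\frac{D_J^2}4+\sum_{i=1}^J90\cdot8^{i-J}4^{J-i}D_J^2\le181D_J^2\le\varepsilon.$$

Minimality of $J$ gives $D_J^2>\varepsilon/724$ and $J\le6\log(2R^2/\varepsilon)$. The number of gradients is at most
$$3250\sum_{i=1}^JT_i\le3250\Big[(C_0Q+1)J+\frac{2^{32}\sigma^2}{m^2D_J^2}\Big],$$
which proves (20).

For (21), return $\omega_1$ if $\varepsilon_N>R^2$. Otherwise run DRES with $\varepsilon=\varepsilon_N$, for which each term of (20) is at most $N/2$. Finally, $\sum_i\varepsilon_{2^i}<\infty$, so $\sum_i\|\hat w_{2^i}-w^*\|^2$ is almost surely finite. ∎

On the problem of Proposition 1, DRES halves the mean squared error with $O(\log^4(2\kappa))$ gradients, whereas RES needs $\Omega(\kappa)$. Theorem 1 also covers deterministic problems. There it gives a BFGS method that converges linearly from any starting point, at a rate polylogarithmic in $\kappa$, with no continuity assumption on the Hessian.

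### A. Rate of convergence

We now turn to the objective value, which is the quantity bounded in Theorem 2 of [1].

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) Starting from $\hat w_N$, take $N$ SGD steps with fresh samples and step size $1/(4M+mN)$. The average $\bar w_N$ of the $N$ points queried in these steps satisfies*
$$\mathbb EF(\bar w_N)-F(w^*)\le4\Big(m+\frac MN\Big)\varepsilon_N.\tag{22}$$

*(b) Suppose also that $\mathbb E\|\nabla f(w,\theta)-\nabla F(w)\|^2\le\sigma^2$ for all $w$, and let $\varepsilon\in(0,mR^2]$. Then $O(\log(2\kappa))$ calls to DRES yield a point $\bar w$ with $\mathbb EF(\bar w)-F(w^*)\le\varepsilon$, and their total number of gradients is*
$$O\Big(\frac{\sigma^2}{m\varepsilon}+Q\log(2\kappa)\log\frac{2\kappa mR^2}\varepsilon\Big).\tag{23}$$

*Proof.* See Appendix B. ∎

Once $N\ge2C_1Q\log(2+m^2R^2N/\sigma^2)$, the second term of (21) dominates, and (22) is of order
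$$\frac{\sigma^2}{mN}\Big(1+\frac\kappa N\Big).\tag{24}$$
For comparison, let $S^2$ be the global second moment bound of [1], so that one may take $\sigma\le S$. After restoring a factor $m$ that is dropped in the last display of its proof, the constant in the $O(1/t)$ bound of [1, Theorem 2] is at least $\kappa S^2(1+1/(\delta\Gamma))^2/(2m)$, where $\delta$ and $\Gamma$ are the regularization parameters of RES. Up to a universal constant, (24) improves on this by a factor of at least $\min\{\kappa,N\}$.

## IV. Lower bounds

Neither the noise term in (21) nor the rate (24) can be improved by more than a constant. The proof is Le Cam's two point argument, and the distance bound is classical. Adding a rare sample of curvature $M$ shows that the factor $1+\kappa/N$ is necessary.

**Theorem 3.** *Fix $n,N\ge1$, $M\ge m>0$, and $\sigma,R>0$. For any method whose output $\hat w$ depends on at most $N$ samples, there is a problem satisfying Assumptions 1–3 on which*
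$$\mathbb E\|\hat w-w^*\|^2\ge\frac1{32}\min\Big\{R^2,\frac{\sigma^2}{m^2N}\Big\},$$
$$\mathbb EF(\hat w)-F(w^*)\ge\frac1{128}\Big(m+\frac MN\Big)\min\Big\{R^2,\frac{\sigma^2}{m^2N}\Big\}.$$

*Proof.* Take $\omega_1=0$, a unit vector $e$, and $\Delta:=\min\{R,\sigma/(2m\sqrt N)\}$. Consider two problems, with $w^*=\pm\Delta e$. With probability $1/(2N)$ the sample function is $\frac M2\|w-w^*\|^2$. Otherwise it is $\frac m2\|w-Ye\|^2$ with $Y\sim\mathcal N(\pm\Delta,\sigma^2/m^2)$. The assumptions hold, and
$$F(w)-F(w^*)\ge\tfrac14(m+M/N)\|w-w^*\|^2.$$

With probability at least $1/2$, all $N$ samples are of the second kind. Conditionally on this event, the two laws of the data have Kullback-Leibler divergence $2Nm^2\Delta^2/\sigma^2\le1/2$ nats. By Pinsker's inequality, their total variation distance is at most $1/2$. The open balls of radius $\Delta$ around $\pm\Delta e$ are disjoint. On one of the two problems, therefore, $\|\hat w-w^*\|\ge\Delta$ with conditional probability at least $1/4$. On that problem $\mathbb E\|\hat w-w^*\|^2\ge\Delta^2/8$, which gives both claims. ∎

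## V. Conclusions

The minimization of expectations of smooth strongly convex functions was studied. RES, like every method that fixes its scaling matrix before seeing the batch, was shown to need $\Omega(\kappa)$ gradients. Damping the BFGS update, subdividing long steps, and averaging the resulting quadratic models reduces this dependence to $\min\{\kappa,n^2\log^4(2\kappa)\}$. After a transient of that order times a logarithm, the rates obtained for the distance and the objective value are minimax optimal up to universal constants. It remains open whether $n^2$ can be lowered to $n$, whether knowledge of $\sigma$ and $R$ can be dispensed with, and whether the same guarantees hold with constants of practical size.

## Appendix A: Proof of Proposition 2

Write $y=Bv+\alpha r$ with $\alpha:=b\,v^TBv/\rho$, and let $q:=b\,v^Tr/\rho$. Then $v^Ty=(1+q)v^TBv$ and $0<q\le b\|r\|_{A^{-1}}\le\mu$. When $v^Ty>0$, the BFGS update preserves positive definiteness and multiplies the determinant by $v^Ty/v^TBv$ [24]. This proves $B'\succ0$ and the first part of (6).

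By the Cauchy-Schwarz inequality,
$$\frac{\|Bv+\alpha r\|^2}{v^TBv+\alpha v^Tr}\le\frac{\|Bv\|^2}{v^TBv}+\alpha\frac{\|r\|^2}{v^Tr}.$$
Hence $\operatorname{tr}B'\le\operatorname{tr}B+\alpha M$. Since $v^TBv\le\rho^2$, we have $\alpha\le b\rho\le\mu\rho/\gamma$, which completes (6).

Fix $z$, and put $X:=z^TBv/\|v\|_B$ and $Y:=\alpha r^Tz/\|v\|_B$. Then $|X|\le\|z\|_A$ and $|Y|\le b|r^Tz|\le\mu\|z\|_A$. By (5),
$$z^T(B'-B)z=\frac{(X+Y)^2}{1+q}-X^2=\frac{2XY+Y^2-qX^2}{1+q}.$$
This is at most $|Y|(2|X|+|Y|)\le3b|r^Tz|\,\|z\|_A$, which is (7). It also lies between $-3\mu\|z\|_A^2$ and $3\mu\|z\|_A^2$. Therefore $\frac34A\preceq A'\preceq\frac54A$, and inverting these inequalities gives (8). ∎

## Appendix B: Proof of Theorem 2

**Part (a).** This is the standard SGD estimate. Let $z_0=\hat w_N,z_1,\dots$ be the iterates and $s=1/(4M+mN)$. The second inequality in (11), taken at $x=w^*$, gives
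$$\mathbb E\|\nabla f(z,\theta)\|^2\le4M(F(z)-F(w^*))+2\sigma^2.$$
By convexity and $4Ms\le1$,
$$\mathbb E\|z_{t+1}-w^*\|^2\le\mathbb E\|z_t-w^*\|^2-s\,\mathbb E[F(z_t)-F(w^*)]+2s^2\sigma^2.$$
Summing over $t<N$ and applying Jensen's inequality yields
$$\mathbb EF(\bar w_N)-F(w^*)\le\frac{\varepsilon_N}{sN}+2s\sigma^2\le\Big(m+\frac{4M}N\Big)\varepsilon_N+\frac{2\sigma^2}{mN}.$$
The last term is at most $m\varepsilon_N$, which proves (22).

**Part (b).** We apply the proximal reduction of [26] to Theorem 1. Let $K:=\lceil\log\kappa\rceil+1$, and for $i=0,\dots,K$ define
$$\nu_i:=2^im,\qquad R_i:=3^iR,\qquad\delta_i:=\frac{2^{-i/2}\varepsilon}{2\nu_i}\le R_i^2.$$
Set $z_{-1}:=\omega_1$, $F_0:=F$, and $F_i(w):=F(w)+\frac{\nu_{i-1}}2\|w-z_{i-1}\|^2$ for $i\ge1$. Let $z_i^*$ minimize $F_i$. Let $z_i$ be the output of DRES on $F_i$, started at $z_{i-1}$ with radius $R_i$ and accuracy $\delta_i$.

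We check the assumptions for call $i$, conditionally on the earlier calls. The sample functions of $F_i$ have strong convexity constant at least $\nu_i/2$ and condition number at most $\kappa$. Their gradients at $z_i^*$ have mean zero and second moment at most $\sigma^2$. Call $i$ moves its starting point by at most $2R_i$, so $\|z_{i-1}-w^*\|\le R_i$ by induction. For $i\ge1$, the inequalities $F_i(z_i^*)\le F_i(w^*)$ and $F(z_i^*)\ge F(w^*)$ give $\|z_i^*-z_{i-1}\|\le\|w^*-z_{i-1}\|\le R_i$. Theorem 1 therefore gives $\mathbb E\|z_i-z_i^*\|^2\le\delta_i$.

For $i\ge1$,
$$F(z_i^*)\le F_i(z_i^*)\le F_i(z_{i-1}^*)=F(z_{i-1}^*)+\frac{\nu_{i-1}}2\|z_{i-1}-z_{i-1}^*\|^2.$$
Since $\nu_{K-1}\ge M$, the gradient of $F_K$ is $\nu_K$-Lipschitz. Thus
$$F(z_K)\le F_K(z_K)\le F_K(z_K^*)+\frac{\nu_K}2\|z_K-z_K^*\|^2.$$
Chaining these inequalities, with $z_0^*=w^*$ and $\bar w:=z_K$, gives
$$\mathbb EF(\bar w)-F(w^*)\le\sum_{i=0}^K\frac{\nu_i\delta_i}2\le\frac\varepsilon4\sum_{i\ge0}2^{-i/2}\le\varepsilon.$$

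For call $i$, the first term of (20) is at most $8C_12^{-i/2}\sigma^2/(m\varepsilon)$, and the second is $O(Q\log(2\kappa mR^2/\varepsilon))$. Summing over $i=0,\dots,K$ proves (23). ∎
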